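# Local Majorization Gains a Square Root of the Degree in Noisy Robust Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Lin, Zhao and Zha (2016) gave two majorization-minimization (MM) algorithms for robust matrix factorization. One keeps its surrogate above the objective everywhere, and the other only at the next iterate. The second was far faster in their experiments. We ask how large this gain is, and answer the question for bounded low-rank data with dense, arbitrarily heavy-tailed noise and about $d$ randomly observed entries per row. At *every* feasible point with normalized excess loss $\gamma$, one locally majorant step does the work of order $\gamma^{-1/2}$ globally majorant steps. For fixed rank this factor reaches $\sqrt d$. Near the true factors, the local method halves the estimation error at each step until it is of statistical size. The global method needs a number of steps proportional to the noise-to-signal ratio, which can be of order $\sqrt d$. Without noise, the gain can vanish.

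## Introduction

Robust matrix factorization (RMF) fits a partly observed matrix $M\in\mathbb R^{n\times n}$ by solving
$$\min_{x=(U,V)\in\mathcal C}F(x)=L(UV^T)+R(x),\qquad L(X)=\|W\odot(M-X)\|_1. \tag{1}$$
Here $U,V\in\mathbb R^{n\times r}$, $W$ is a 0-1 mask, $\mathcal C=\mathcal C_u\times\mathcal C_v$ is closed and convex, and $R\ge0$ is a finite convex regularizer. We write $X(x)=UV^T$ and $\|x\|^2=\|U\|_F^2+\|V\|_F^2$.

For $z=x+(\Delta U,\Delta V)$, linearizing the product gives the convex model
$$\hat G_x(z)=L(\ell_x(z))+R(z),\qquad \ell_x(z)=UV^T+\Delta UV^T+U\Delta V^T .$$
Xu et al. (2016) minimize this model plus a proximal term, in two ways.

Their globally majorant method, **RMF-GMMM**, adds $\frac{\bar\rho_u}2\|\Delta U\|_F^2+\frac{\bar\rho_v}2\|\Delta V\|_F^2$. The weights are the largest row and column sums of $W$, plus a positive constant that we take to be at most 1. This surrogate dominates $F$ everywhere.

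Their locally majorant method, **RMF-LMMM**, raises small weights until the surrogate dominates $F$ at its own minimizer. We use one weight for both factors and raise it by doubling.

> **Algorithm 1: One step of RMF-LMMM**
>
> **Input:** $x\in\mathcal C$ and a trial weight $\rho>0$.
> 1. Compute $x^+=\operatorname{argmin}_{z\in\mathcal C}\ \hat G_x(z)+\frac\rho2\|z-x\|^2$.
> 2. If $F(x^+)\le\hat G_x(x^+)+\frac\rho2\|x^+-x\|^2$, *accept* $\rho$. Otherwise double $\rho$ and return to line 1.
>
> **Output:** $x^+$.

The first trial weight is $\rho_0$. Later steps start from the last accepted weight, as in Xu et al., or again from $\rho_0$. Our results cover both rules.

On face images, Xu et al. obtained better fits from 20 steps of RMF-LMMM than from 500 steps of RMF-GMMM. Yet their theory makes the same statement about both methods. How many steps of one is a step of the other worth, and what property of the data decides it?

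### Existing Analyses of MM for RMF

The analyses of Xu et al. (2016), Lin, Xu and Zha (2018), and Yao and Kwok (2018) concern descent and stationarity. Both algorithms are prox-linear methods, whose general complexity bounds use a global bound on the linearization error (Drusvyatskiy and Paquette 2019). Charisopoulos et al. (2021) prove quadratic convergence for sharp low-rank problems. With dense noise, their guarantees stop at a tolerance set by the norm of the noise. None of these results separates the two methods. For smooth objectives whose curvature decreases with their value, Vaswani and Babanezhad (2025) show that line search can beat a fixed step.

That noise smooths the absolute loss is classical (Pollard 1991). This fact underlies the error bounds for convex median matrix completion (Elsener and van de Geer 2018; Alquier, Cottet and Lecué 2019). The closest algorithmic use we know is by Shen, Li, Cai and Xia (2023), who analyze subgradient methods with tuned step sizes for regression with random designs. Our Proposition 1 is an entrywise-sampling counterpart of the Sign-RIP condition that Ma and Fattahi (2023) establish for Gaussian measurements.

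### Contributions

(a) We show that dense noise lowers the weight needed for local majorization from order $d$ to order $d\sqrt\gamma$, and that this order cannot be improved.

(b) We compare the two methods in both directions, at all feasible points simultaneously. The comparison needs no warm start and no lower bound on the signal, and the rank may be over-specified.

(c) Near the true factors, we prove upper bounds for both methods and lower bounds for RMF-GMMM. To our knowledge, this is the first proved separation between them.

| | RMF-GMMM | RMF-LMMM |
|---|---|---|
| Weight at excess loss $\gamma$ | $\Theta(d)$ | $O(d\sqrt\gamma)$ |
| Weight once $F\le L(X^*)$ | $\Theta(d)$ | $O(r\sqrt d)$ |
| Worst-case steps to cut the error tenfold | $\Theta(K)$ | at most 4 |

*Table 1: Summary. The first two rows assume the trial weight $r\sqrt d$. The last refers to Theorem 2, above the statistical error. There the noise-to-signal ratio $K$ may be as large as order $\sqrt d/r$.*

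## Our Comparison of Local and Global Majorization

We first fix the model. Let $\operatorname{sgn}(t)=1$ for $t\ge0$ and $-1$ otherwise. The symbols $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ denote the spectral, nuclear and largest-entry norms. All proofs are in the Supplementary Material.

**Definition 1 (Noisy Low-Rank Model).** The data are $M=X^*+E$, subject to the following conditions.

1. $\operatorname{rank}X^*\le r$ and $\|X^*\|_\infty\le\alpha$. Also $\|X(x)\|_\infty\le\alpha$ for all $x\in\mathcal C$.
2. All $W_{ij}$ and $E_{ij}$ are independent, and $W_{ij}\sim\mathrm{Bernoulli}(p)$. The mean degree $d=np$ is at least a sufficiently large absolute constant times $\log n$, where $n\ge2$.
3. For some $\sigma>0$ and $\beta\ge1$, the functions $\psi_{ij}(y)=\mathbb E\operatorname{sgn}(y-E_{ij})$ satisfy
$$1/\sigma\le\psi_{ij}(y)/y\le\beta/\sigma\qquad\text{for }0<|y|\le4\alpha. \tag{2}$$

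Any fixed noise law with median zero and a positive continuous density near zero satisfies (2) for some $\sigma$ and $\beta$. No moments are required, so gross outliers are allowed.

Throughout, $c,C,c_0,C_1,\dots$ are positive constants depending only on $\beta$. Unnumbered constants may change from line to line. Put
$$L^*=L(X^*),\qquad \mu=p/\sigma,\qquad \varepsilon=\sigma r\sqrt{n/p},\qquad\text{so that}\quad \mu\varepsilon=r\sqrt d .$$

**Definition 2 (Excess Loss).** The normalized excess loss of $x\in\mathcal C$ is
$$\gamma(x)=\frac{(F(x)-L^*)_+}{\sigma pn^2}+\frac{r^2}{d}.$$
The first term is the excess per observed entry, in units of $\sigma$.

The matrix $Z(X)=W\odot\operatorname{sgn}(X-M)$ is a subgradient of $L$ at $X$, and its spectral norm controls the linearization error. If the signs align, this norm is of order $d$. For independent signs it is of order $\sqrt d$. The iterates depend on the noise, so we need a bound that holds for all low-rank matrices at once.

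**Proposition 1.** *With probability at least $1-1/n$, all row and column sums of $W$ lie in $[d/2,2d]$, and*
$$\sup_{\operatorname{rank}X\le3r}\|Z(X)-\mathbb EZ(X)\|_2\le C\sqrt{rd}.$$

**All later results for this model hold deterministically on this one event.** The first replaces the bound $|F(z)-\hat G_x(z)|\le Cd\|z-x\|^2$ on which RMF-GMMM is built.

**Proposition 2.** *Let $x,z\in\mathcal C$, and let $e$ be the smaller of $\|X(z)-X^*\|_F$ and $\|\ell_x(z)-X^*\|_F$. Then*
$$|F(z)-\hat G_x(z)|\le C\mu\,\big(\varepsilon+e+\|z-x\|^2\big)\,\|z-x\|^2 .$$

**Theorem 1 (Value of One Step).** *There are constants $C_1,C_2\ge1$ with the following property. Let $x\in\mathcal C$ and $\gamma\ge\gamma(x)$. Let $x^+$ be the point computed from $x$ with weight $\rho$, and let $y_0=x,y_1,y_2,\dots$ be the iterates of RMF-GMMM.*

*(a) Every $\rho\ge C_1d\sqrt\gamma$ is accepted.*

*(b) If $\rho\le2C_1d\sqrt\gamma$ is accepted, then for every $k$,*
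$$F(x)-F(x^+)\ \ge\ (1-C_2k\sqrt\gamma)\,\big(F(x)-F(y_k)\big).$$

*(c) Conversely, if $C_1d\sqrt\gamma\le\rho\le d$ and $k=\lceil d/\rho\rceil$, then*
$$F(x)-F(y_k)\ \ge\ \tfrac1{384}\big(F(x)-F(x^+)\big).$$

**Remark 1.** Take $\rho_0=r\sqrt d$, which needs no knowledge of the noise. By (a), part (b) applies to every step of RMF-LMMM. It applies with $\gamma=\gamma(x_k)$ if the search restarts from $\rho_0$, and with $\gamma=\gamma(x_0)$ if the weight is carried over.

In particular, start from any point with $F(x)\le L^*+\sigma r^2n$. Then one step of RMF-LMMM achieves at least 99% of the decrease of $\lfloor c\sqrt d/r\rfloor$ steps of RMF-GMMM. This holds arbitrarily close to a stationary point.

The threshold in (a) has the right order. Let $\mathcal B$ be the set of $n\times r$ matrices whose rows have Euclidean norm at most $\sqrt\alpha$.

**Proposition 3.** *Let $X^*=0$, $R=0$ and $\mathcal C=\mathcal B\times\mathcal B$. Suppose that $x=(U,V)\in\mathcal C$, that $U$ and $V$ vanish outside their first columns, and that $\|U\|_F=\|V\|_F$. Then every weight in $[\,r\sqrt d,\ cd\sqrt{\gamma(x)}\,]$ is rejected at $x$.*

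## Recovering a Low-Rank Matrix by the Two Methods

We now compare entire runs. Let $X^*$ have singular values $s_1\ge\dots\ge s_r=s>0$, and put $\kappa=s_1/s$. Let $x^*=(U^*,V^*)$ be a factorization of $X^*$ with $U^{*T}U^*=V^{*T}V^*=\operatorname{diag}(s_1,\dots,s_r)$. In this section we assume
$$\mathcal C=\mathcal B\times\mathcal B,\qquad 2x^*\in\mathcal C,\qquad R\le\sigma r^2n\ \text{ on }\mathcal C. \tag{3}$$
Condition (2) forces $4\alpha\le\sigma$, so (3) allows $R=\frac\lambda2\|x\|^2$ for any $0\le\lambda\le4r^2$. Define
$$K=\frac{\sigma n}{s},\qquad \theta_*=\frac\varepsilon s=\frac{Kr}{\sqrt d},\qquad \theta(x)=\frac{\|X(x)-X^*\|_F}{s}.$$
Thus $K$ is the noise level divided by the root-mean-square entry of the weakest component. Since $s\le n\alpha$, we have $K\ge4$. The number $\theta_*$ is the relative statistical error.

**Theorem 2 (Separation).** *There is a constant $c_0$ with the following property. Assume (3) and $\theta_*\le c_0$. Call $x_0\in\mathcal C$ admissible if $\|x_0-x^*\|\le\sqrt s/4$ and $\theta(x_0)\le c_0$. Let $\theta_k$ be the error of the $k$-th iterate from an admissible start.*

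*(a) If $\max\{\theta_*,\theta_0^3\}\le\rho_0K/d\le c_0$, then RMF-LMMM satisfies*
$$\theta_k\le\max\{2^{-k}\theta_0,\ C\theta_*\}.$$

*(b) RMF-GMMM satisfies $\theta_k\le C(e^{-ck/K}\theta_0+\theta_*)$.*

*(c) If $K\ge C\kappa$, then from every admissible start RMF-GMMM satisfies*
$$\theta_k\ge\tfrac12e^{-C\kappa k/K}\theta_0$$
*as long as the right side exceeds $C\theta_*$.*

*(d) For any $\kappa$ and any $\theta_0\in[\theta_*,c_0]$, there is an admissible start with error $\theta_0$ from which RMF-GMMM has $\theta_k\ge\theta_0/4$ for all $k\le cK$.*

**Remark 2.** Both methods reach $\|X-X^*\|_F\le C\sigma r\sqrt{n/p}$. This is within a factor $\sqrt r$ of the usual minimax rate for noisy matrix completion (Koltchinskii, Lounici and Tsybakov 2011). The rate in (a) depends on neither $K$ nor $\kappa$.

**Remark 3.** A suitable $\rho_0$ can be computed without knowing $\sigma$ or $s$. Let $N$ be the Euclidean norm of the $2r$ largest singular values of $Z(X(x_0))$. Then $\rho_0=r\sqrt d+N$ meets the condition in (a) whenever $\theta_0$ and $\theta_*$ are below a small constant.

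### Two Examples

**Cauchy Noise.** Let the $E_{ij}$ be standard Cauchy and $\alpha=1/4$. Then $\psi_{ij}(y)=\frac2\pi\arctan y$, so we may take $\sigma=2$ and $\beta=4/\pi$. Let $r=1$, $R=0$ and $X^*=(2/K)ab^T$, where $a,b$ are sign vectors and $K=c\sqrt d\ge32$ for a small $c$.

Take any admissible start with $\theta_0=c_0$. RMF-LMMM with $\rho_0=c_0d/K$ cuts the error tenfold in four steps, while RMF-GMMM needs $\Theta(\sqrt d)$ steps. For a fully observed matrix, the gap is $\Theta(\sqrt n)$.

**No Noise.** Let $W=M=\mathbf 1\mathbf 1^T$, $r=1$, $R=0$ and $\mathcal C=[-2,2]^{2n}$. Take $x=(a\mathbf 1,a\mathbf 1)$ with $1<a<2$. By symmetry and uniqueness, the step is $(\delta\mathbf 1,\delta\mathbf 1)$, where $\delta$ minimizes $n^2|a^2+2a\delta-1|+\rho n\delta^2$. Hence $\delta<0$ and $a^2+2a\delta\ge1$, which gives $F(x^+)-\hat G_x(x^+)=n^2\delta^2$.

So $\rho$ is accepted exactly when $\rho\ge n$, however close $x$ is to the solution. Here the line search must climb all the way to the global weight.

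## Conclusions

Dense noise keeps the residual signs from aligning, and the local majorization test exploits this automatically. The resulting gain grows as the inverse square root of the excess loss, up to the square root of the degree.

Our results count exactly solved surrogate problems and do not measure the cost of the inner solver. They assume a bounded model and a uniformly random mask, so they do not cover band-shaped masks or data corrupted only by sparse outliers. The lower bounds apply to any majorizing surrogate of the above form with all weights of order $d$, including weights chosen row by row. We make no claim about other global majorants.

## References

- Alquier, P.; Cottet, V.; and Lecué, G. 2019. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Ann. Statist.*
- Charisopoulos, V.; Chen, Y.; Davis, D.; Díaz, M.; Ding, L.; and Drusvyatskiy, D. 2021. Low-rank matrix recovery with composite optimization: good conditioning and rapid convergence. *Found. Comput. Math.*
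- Cook, N.; Goldstein, L.; and Johnson, T. 2018. Size biased couplings and the spectral gap for random regular graphs. *Ann. Probab.*
- Drusvyatskiy, D., and Paquette, C. 2019. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.*
- Elsener, A., and van de Geer, S. 2018. Robust low-rank matrix estimation. *Ann. Statist.*
- Feige, U., and Ofek, E. 2005. Spectral techniques applied to sparse random graphs. *Random Struct. Algorithms.*
- Friedman, J.; Kahn, J.; and Szemerédi, E. 1989. On the second eigenvalue of random regular graphs. *STOC.*
- Goldberg, P., and Jerrum, M. 1995. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*
- Koltchinskii, V.; Lounici, K.; and Tsybakov, A. 2011. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*
- Lin, Z.; Xu, C.; and Zha, H. 2018. Robust matrix factorization by majorization minimization. *IEEE TPAMI.*
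- Ma, J., and Fattahi, S. 2023. Global convergence of sub-gradient method for robust matrix recovery: small initialization, noisy measurements, and over-parameterization. *JMLR.*
- Pollard, D. 1991. Asymptotics for least absolute deviation regression estimators. *Econometric Theory.*
- Shen, Y.; Li, J.; Cai, J.-F.; and Xia, D. 2023. Computationally efficient and statistically optimal robust high-dimensional linear regression. arXiv preprint.
- Srebro, N.; Alon, N.; and Jaakkola, T. 2004. Generalization error bounds for collaborative prediction with low-rank matrices. *NIPS.*
- van der Vaart, A., and Wellner, J. 1996. *Weak Convergence and Empirical Processes.* Springer.
- Vaswani, S., and Babanezhad, R. 2025. Armijo line-search can make (stochastic) gradient descent provably faster. arXiv:2503.00229.
- Vershynin, R. 2018. *High-Dimensional Probability.* Cambridge University Press.
- Xu, C.; Lin, Z.; Zhao, Z.; and Zha, H. 2016. Relaxed majorization-minimization for non-smooth and non-convex optimization. *AAAI.* arXiv:1511.08062.
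- Yao, Q., and Kwok, J. 2018. Scalable robust matrix factorization with nonconvex loss. *NeurIPS.*

# Supplementary Material

## Proofs

### Proof of Proposition 1

We combine the light/heavy decomposition of Kahn and Szemerédi with a VC bound. Counting the sign patterns of low-rank matrices follows Srebro, Alon and Jaakkola (2004). We use four published facts.

1. **Heavy pairs** (Friedman, Kahn and Szemerédi 1989; Feige and Ofek 2005; see also Cook, Goldstein and Johnson 2018, Section 6). If $d\ge C\log n$, then with probability at least $1-n^{-2}$, all unit vectors $u,v$ satisfy
$$\sum_{|u_iv_j|>2\sqrt d/n}W_{ij}|u_iv_j|\le C\sqrt d.$$
2. **Warren's bound** (see Goldberg and Jerrum 1995). Any $q\ge m$ polynomials of degree at most two in $m$ variables have at most $(16eq/m)^m$ sign patterns, zeros included.
3. **Dudley's bound** (Vershynin 2018, Chapter 8). Let $\mathcal S$ be a set of sign vectors of VC dimension at most $h$, where $h\ge1$. For independent uniform signs $\xi_i$ and reals $a_i$,
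$$\mathbb E\sup_{S\in\mathcal S}\Big|\sum_i\xi_ia_iS_i\Big|\le C\sqrt{h\textstyle\sum_ia_i^2}.$$
4. **Symmetrization** (van der Vaart and Wellner 1996, Lemma 2.3.7). For independent processes $Y_i(f)$, put $T=\sup_f|\sum_i(Y_i(f)-\mathbb EY_i(f))|$ and $T'=\sup_f|\sum_i\xi_iY_i(f)|$. If every $\sum_iY_i(f)$ has variance at most $t^2/8$, then $\mathbb P(T>t)\le4\mathbb P(T'>t/4)$.

By Chernoff's inequality, the degree bounds fail with probability at most $n^{-2}$.

Let $\mathcal N$ be a $1/4$-net of the unit sphere with at most $9^n$ points. Then $\|A\|_2\le2\max_{u,v\in\mathcal N}|u^TAv|$ for every $A$. Fix $u,v\in\mathcal N$ and put $\tau=2\sqrt d/n$. Call $(i,j)$ light if $|u_iv_j|\le\tau$, and heavy otherwise.

For every $X$ we have $|Z_{ij}(X)-\mathbb EZ_{ij}(X)|\le W_{ij}+p$. Also $p\sum_{\rm heavy}|u_iv_j|\le p/\tau=\sqrt d/2$. So on the event of Fact 1, the heavy pairs contribute at most $C\sqrt d$, for all $X$ at once.

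For the light pairs, define $T$ and $T'$ as in Fact 4 from the processes $u_iv_jZ_{ij}(X)$, indexed by $\operatorname{rank}X\le3r$. Each sum has variance at most $p$. Put $b^2=\sum_{\rm light}W_{ij}u_i^2v_j^2$. Since $e^t\le1+2t$ on $[0,1]$,
$$\mathbb E\,e^{b^2/\tau^2}\le e^{2p/\tau^2}=e^{n/2},\qquad\text{so}\qquad\mathbb P(b^2>36p)\le e^{-8n}.$$

Condition on $W$ and $M$. Writing $X=AB^T$ with $A,B\in\mathbb R^{n\times3r}$ makes each $X_{ij}-M_{ij}$ a quadratic in $m=6rn$ variables. If the patterns $\operatorname{sgn}(X-M)$ shatter $q\ge m$ entries, Fact 2 gives $2^q\le(16eq/m)^m$, and hence $q\le9m$. Fact 3 now gives $\mathbb E_\xi T'\le Cb\sqrt{rn}$. By the bounded-differences inequality, $T'$ exceeds this mean by more than $4b\sqrt n$ with probability at most $e^{-8n}$.

It follows that $\mathbb P(T'>C\sqrt{rd})\le2e^{-8n}$. Fact 4 then gives $\mathbb P(T>4C\sqrt{rd})\le8e^{-8n}$. A union bound over the at most $81^n$ pairs $(u,v)$ completes the proof. ∎

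### Proof of Proposition 2

Let $\mathcal X=\{X:\operatorname{rank}X\le2r,\ \|X\|_\infty\le3\alpha\}$. For $x=(U,V)$ and $z=(U',V')$ in $\mathcal C$, both $X(z)$ and $\ell_x(z)=U'V^T+U(V'-V)^T$ lie in $\mathcal X$.

Let $X=X^*+Y\in\mathcal X$ and $0\le t\le1$. The matrices $Y$ and $X^*+tY$ have rank at most $3r$, and $\|Y\|_\infty\le4\alpha$. Moreover $\mathbb EZ_{ij}(X^*+tY)=p\,\psi_{ij}(tY_{ij})$. Condition (2), Proposition 1 and $\|Y\|_*\le\sqrt{3r}\|Y\|_F$ give
$$\|Z(X)\|_2\le C\mu(\varepsilon+\|Y\|_F), \tag{4}$$
$$\mu t\|Y\|_F^2-C\mu\varepsilon\|Y\|_F\le\langle Z(X^*+tY),Y\rangle\le\beta\mu t\|Y\|_F^2+C\mu\varepsilon\|Y\|_F. \tag{5}$$

Put $Q=X(z)-\ell_x(z)=\Delta U\Delta V^T$. Then $\|Q\|_F\le\|Q\|_*\le\frac12\|z-x\|^2$. By convexity of $L$,
$$\langle Z(\ell_x(z)),Q\rangle\le F(z)-\hat G_x(z)\le\langle Z(X(z)),Q\rangle .$$
Both $X(z)$ and $\ell_x(z)$ are within $e+\frac12\|z-x\|^2$ of $X^*$. Applying (4) to each proves the claim. ∎

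We record two further estimates. Integrating (5) over $t\in[0,1]$ shows that, for a suitable constant $C_0$, the shifted loss $\Lambda(X)=(L(X)-L^*)/\mu+C_0\varepsilon^2$ satisfies
$$\tfrac14\big(\|X-X^*\|_F^2+\varepsilon^2\big)\le\Lambda(X)\le C\big(\|X-X^*\|_F^2+\varepsilon^2\big)\qquad(X\in\mathcal X). \tag{6}$$

Next, strong convexity of the surrogate shows that an accepted step lowers $F$ by at least $\frac\rho2\|x^+-x\|^2$. The weights of RMF-GMMM lie in $[d/2,3d]$, so each of its steps lowers $F$ by at least $\frac d4\|y_{j+1}-y_j\|^2$. By Cauchy–Schwarz,
$$\|y_{j+k}-y_j\|^2\le\frac{4k}d\big(F(y_j)-F(y_{j+k})\big). \tag{7}$$

### Proof of Theorem 1

Put $h=\sigma n\sqrt\gamma$. Then $\mu h=d\sqrt\gamma$ and $h^2\ge(F(x)-L^*)_+/\mu+\varepsilon^2$. Since $R\ge0$, (6) shows that every $z\in\mathcal C$ with $F(z)\le F(x)$ satisfies
$$\|X(z)-X^*\|_F\le Ch,\qquad F(x)-F(z)\le C\mu h^2. \tag{8}$$
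The constants $C$ in parts (a) and (c) below do not depend on $C_1$.

**(a)** Let $\rho\ge\mu h$ and $\Delta=x^+-x$. Comparing $x^+$ with $x$ in the surrogate problem gives
$$\Lambda(\ell_x(x^+))+\frac\rho{2\mu}\|\Delta\|^2\le Ch^2 .$$
Hence $\|\ell_x(x^+)-X^*\|_F\le Ch$ and $\|\Delta\|^2\le Ch$. Proposition 2 gives $F(x^+)-\hat G_x(x^+)\le C\mu h\|\Delta\|^2$. So $\rho$ is accepted when $\rho\ge C_1\mu h$ and $C_1$ is large.

**(b)** Put $D=F(x)-F(y_k)$. Both decreases are nonnegative, so we may assume $k\sqrt\gamma\le1$. By (7) and (8),
$$\|y_k-x\|^2\le4kD/d\le Ck\sqrt\gamma\,h\le Ch .$$
Use acceptance, then the minimality of $x^+$, then Proposition 2 with (8):
$$F(x^+)\le\hat G_x(y_k)+\frac\rho2\|y_k-x\|^2\le F(y_k)+(C+C_1)\,\mu h\cdot\frac{4kD}d .$$
Since $\mu h/d=\sqrt\gamma$, this is the claim with $C_2=4(C+C_1)$.

**(c)** Put $\delta=F(x)-F(x^+)$. By (a), $\|x^+-x\|^2\le2\delta/\rho$. We may assume $F(x)-F(y_j)\le\delta/2$ for all $j<k$, since otherwise the claim holds. Such $j$ satisfy $j\le d/\rho$, so (7) and (8) give
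$$\|x^+-y_j\|^2\le8\delta/\rho\le Ch .$$
For $C_1$ large, Proposition 2 yields
$$\hat G_{y_j}(x^+)\le F(x^+)+8C\mu h\,\delta/\rho\le F(x^+)+\delta/8 .$$
Let $\eta=\rho/(96d)$, and evaluate the global surrogate at $y_j+\eta(x^+-y_j)$. By convexity of $\hat G_{y_j}$,
$$F(y_{j+1})\le F(y_j)-\eta\big(F(y_j)-F(x^+)\big)+\frac{\eta\delta}8+\frac{3d}2\eta^2\,\frac{8\delta}\rho\le F(y_j)-\frac{\eta\delta}4 .$$
Summing over $j<k$ gives $F(x)-F(y_k)\ge k\eta\delta/4\ge\delta/384$. ∎

### Proof of Proposition 3

Put $a=\|U\|_F^2=\|V\|_F^2$, so that $\|X(x)\|_F=a$ and $\|x\|^2=2a$. By (6), $d\sqrt{\gamma(x)}\le C\mu(a+\varepsilon)$.

Let $\rho$ lie in the stated interval, so that $\mu\varepsilon\le\rho\le cC\mu(a+\varepsilon)$. For small $c$ this forces $a\ge\varepsilon$. Thus $t=\rho/(\mu a)$ satisfies $\varepsilon\le ta$, and $t$ is as small as we wish when $c$ is small.

The point $z=x/2$ is feasible, with $\ell_x(z)=0$ and $\|z-x\|^2=a/2$. Comparing $x^+=x+\Delta$ with it gives
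$$\Lambda(\ell_x(x^+))+\frac{ta}2\|\Delta\|^2\le C_0t^2a^2+\frac{ta^2}4. \tag{9}$$
Hence $\|\ell_x(x^+)\|_F\le C\sqrt t\,a$ and $\|\Delta\|^2\le(\frac12+Ct)a$.

A direct computation gives $\langle\ell_x(x^+),X(x)\rangle=a(a+\langle\Delta,x\rangle)$. Therefore $\langle\Delta,x\rangle\le-a+C\sqrt t\,a$, and
$$\|x^+-x/2\|^2=\|\Delta\|^2+\langle\Delta,x\rangle+a/2\le C\sqrt t\,a .$$
For small $t$ it follows that $\|X(x^+)\|_F\ge a/5$. By (6), $\Lambda(X(x^+))\ge a^2/100$. This exceeds the right side of (9), so $\rho$ is rejected. ∎

### Proof of Theorem 2

Put $\Phi=(F-L^*)/\mu+C_0\varepsilon^2$, and define $\hat\Phi_x$ from $\hat G_x$ in the same way. By (3), $0\le R/\mu\le\varepsilon^2$ on $\mathcal C$. So (6) gives
$$\tfrac14s^2\big(\theta(x)^2+\theta_*^2\big)\le\Phi(x)\le Cs^2\big(\theta(x)^2+\theta_*^2\big). \tag{10}$$
The same bounds hold for $\hat\Phi_x(z)$, with $\|\ell_x(z)-X^*\|_F/s$ in place of $\theta(x)$. Both methods decrease $\Phi$, so
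$$\theta_k\le C(\theta_j+\theta_*)\qquad(k\ge j). \tag{11}$$

We will choose a large constant $A$ and then a small $c_0$. Let $T$ be the first index with $\theta_T\le A\theta_*$. By (11), it suffices to prove (a) and (b) for $k\le T$. Note that $\mu s=d/K$.

**A nearby exact factorization.** Let $\mathcal U=\{x\in\mathcal C:\|x-x^*\|\le\sqrt s/2\}$. Take $x=(U,V)\in\mathcal U$, and put $Y=X(x)-X^*$ and $\theta=\theta(x)$. Let $P$ be the orthogonal projector onto the range of $U^*$, and let $B=(U^*)^\dagger U$.

Then $\|B-I\|_2\le\frac12$. Hence $x^\circ=(U^*B,V^*B^{-T})$ is feasible by (3), and $X(x^\circ)=X^*$. We have
$$(U-U^*B)V^T=(I-P)Y,\qquad (V-V^*B^{-T})^T=B^{-1}(U^*)^\dagger PY .$$
The smallest singular value of $V$ is at least $\sqrt s/2$, and $\|B^{-1}(U^*)^\dagger\|_2\le2/\sqrt s$. Since $U-U^*B=(I-P)U$, we obtain
$$\|(I-P)U\|_F\le\|x-x^\circ\|\le2\sqrt s\,\theta. \tag{12}$$
Also $\|\ell_x(x^\circ)-X^*\|_F\le\frac12\|x-x^\circ\|^2\le2s\theta^2$, so
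$$\hat\Phi_x(x^\circ)\le Cs^2(\theta^4+\theta_*^2). \tag{13}$$

**(a)** For $x\in\mathcal U$ and a weight $\rho$, put $t=\rho/(\mu s)$ and $\omega=\theta_*+\theta^2+\sqrt t\,\theta$. Comparing $x^+$ with $x^\circ$ gives
$$\hat\Phi_x(x^+)+\frac{ts}2\|x^+-x\|^2\le Cs^2\omega^2. \tag{14}$$
Thus $\|\ell_x(x^+)-X^*\|_F\le Cs\omega$ and $\|x^+-x\|^2\le Cs\omega^2/t$.

By Proposition 2, the weight is accepted if $C(\omega+\omega^2/t)\le t$. This holds whenever $t\ge C_3(\theta_*+\theta^2)$, for a large constant $C_3$. For any accepted weight, (10) and (14) give $\theta(x^+)\le C\omega$.

We show by induction that $x_k\in\mathcal U$ and $\theta_k\le2^{-k}\theta_0$ for $k\le T$. Suppose this holds up to some $k<T$. Under either rule for the trial weight, the value $t$ accepted at step $k$ satisfies
$$\max\{\theta_*,\theta_0^3\}\le t\le\max\{c_0,\ 2C_3(\theta_*+\theta_0^2)\}\le Cc_0 .$$
Therefore
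$$\theta_{k+1}\le C\big(A^{-1}+c_0+\sqrt{c_0}\big)\theta_k\le\theta_k/2,$$
$$\|x_{k+1}-x_k\|^2\le Cs\big(\theta_*^2/t+\theta_k^4/t+\theta_k^2\big)\le Cs\theta_k .$$
The steps so far have total length at most $C\sqrt{s\theta_0}\le\sqrt s/4$. Hence $x_{k+1}\in\mathcal U$, which completes the induction.

**(b)** Let $y_k$ be the iterates of RMF-GMMM and $\Phi_k=\Phi(y_k)$. Suppose $k<T$ and $y_0,\dots,y_k\in\mathcal U$. Let $\eta=1/(96K)$, and evaluate the surrogate at $y_k+\eta(y_k^\circ-y_k)$. By convexity, (12) and (13),
$$\Phi_{k+1}\le(1-\eta)\Phi_k+C\eta s^2(\theta_k^4+\theta_*^2)+6K\eta^2s^2\theta_k^2 .$$
By (11), $A\theta_*<\theta_k\le Cc_0$. So (10) bounds each of the last two terms by $\eta\Phi_k/4$, and $\Phi_{k+1}\le(1-\eta/2)\Phi_k$. Combining this with (7),
$$\|y_{k+1}-y_k\|\le2\sqrt{\frac{\Phi_k-\Phi_{k+1}}{Ks}}\le\frac{2(\Phi_k-\Phi_{k+1})}{\sqrt{Ks\eta\Phi_k/2}}\le\frac C{\sqrt s}\Big(\sqrt{\Phi_k}-\sqrt{\Phi_{k+1}}\Big).$$
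The total length is at most $C\sqrt{\Phi_0/s}\le Cc_0\sqrt s\le\sqrt s/4$. By induction, $y_k\in\mathcal U$ for all $k\le T$, and (b) follows from (10).

**(c)** Let $j<T$ and $j+k\le T$. By (7) and (10),
$$\|y_{j+k}-y_j\|^2\le Cks\theta_j^2/K. \tag{15}$$
The map $X(\cdot)$ is $3\sqrt{\kappa s}$-Lipschitz on $\mathcal U$, so $|\theta_{j+k}-\theta_j|\le C\sqrt{\kappa k/K}\,\theta_j$. Hence $\theta_{j+k}\ge\theta_j/2$ for $k\le k_0=\lfloor cK/\kappa\rfloor$, and $k_0\ge1$ by hypothesis. Iterating gives
$$\theta_k\ge2^{-\lceil k/k_0\rceil}\theta_0\ge\tfrac12e^{-C\kappa k/K}\theta_0\qquad(k\le T).$$
Applying this at $k=T$ shows that $T$ cannot occur while the right side exceeds $A\theta_*$.

**(d)** A vertex of the polytope $\{w\in[-1,1]^n:Pw=0\}$ has at least $n-r$ coordinates equal to $\pm1$. Since $\theta_*\le c_0$, we have $n\ge2r$. Normalizing gives a unit vector $w$ with $Pw=0$ and $\|w\|_\infty\le\sqrt{2/n}$.

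Form $y_0$ from $x^*$ by adding $\theta_0\sqrt s\,w$ to the last column of $U^*$. Then $\theta(y_0)=\theta_0$. Since $s\le n\alpha$, each row changes by at most $\theta_0\sqrt{2\alpha}$, so $y_0$ is admissible.

Because $\theta_0\ge\theta_*$, inequality (15) holds with $j=0$ for every $k$. For $k\le cK$ it gives $\|y_k-y_0\|\le\theta_0\sqrt s/2$. Then $y_k=(U_k,V_k)\in\mathcal U$ and $\|(I-P)U_k\|_F\ge\theta_0\sqrt s/2$. By (12), $\theta_k\ge\theta_0/4$. ∎

### Proof of Remark 3

Let $Y=X(x_0)-X^*$, which has rank at most $2r$. Proposition 1 and (2) give $N\le C\mu(\varepsilon+\|Y\|_F)$. By (5) with $t=1$,
$$N\|Y\|_F\ge\langle Z(X(x_0)),Y\rangle\ge\mu\|Y\|_F^2-C\mu\varepsilon\|Y\|_F .$$
Hence $\rho_0=\mu\varepsilon+N$ satisfies $c(\theta_*+\theta_0)\le\rho_0K/d\le C(\theta_*+\theta_0)$. It also satisfies $\rho_0K/d\ge\theta_*$. These bounds imply the condition in Theorem 2(a) when $\theta_0$ and $\theta_*$ are small. ∎
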